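# A SHORT PROOF OF A CORRECTED UNIFORM CONVERGENCE THEOREM FOR THE CONDITIONAL HAZARD FUNCTION IN THE SINGLE FUNCTIONAL INDEX MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Omari, Merouan and Mechab stated a uniform almost complete rate for the local linear estimator of the conditional hazard function under arithmetic α-mixing. Their printed assumptions are contradictory, and we show that the statement is false once the misprints are repaired. We give a short proof of the same conclusion under the repaired assumptions and three further conditions, which their argument uses tacitly. These are a bound on the joint law of two observations, polynomial covering numbers for the set of indices, and a moment condition on the covariate. Counterexamples show that none of the three can be deleted.*

**Keywords:** *local linear estimation; strong mixing; single index model; maximal inequality.*

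**Mathematics subject classification:** *62G05; 62G20; 60E15.*

## 1. INTRODUCTION

Kernel estimation in the single functional index model was studied in [1] for the regression function and in [2] for the conditional density. The functional local linear method used here comes from [3, 4], and uniform rates in terms of entropy were developed in [5]. For α-mixing data, local linear regression is treated in [6, 7]. The uniform result of [7] assumes geometric mixing and polynomial covering numbers.

Omari, Merouan and Mechab [8, Theorem 1] state a rate for the conditional hazard function under arithmetic mixing, uniformly in the index, the covariate and the response. Our aim is to simplify its proof, but the statement must first be corrected. Read literally, it is true only because no model satisfies its assumptions. With the repairs listed in Section 3 it is false (Proposition 1). **We therefore prove its full conclusion under the repaired assumptions together with two added assumptions, (U9) and (U10), and not under the printed list alone.** The additions concern the law of pairs of observations, the size of the index set and a moment of the covariate. The argument of [8] relies on each of them.

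There are three simplifications.

- We write the estimator through ordinary sample averages, as is classical in finite dimension [9, 10]. No expectation of a double sum and no covariance between two averages has to be computed.
- The point $x$ enters only through the real number $\langle x,\theta\rangle$. One Lipschitz estimate then replaces the five-term and seven-term decompositions of [8], and the set of covariates need not be covered.
- A stopping time argument carries a deviation bound from one function to polynomially many. The bandwidth condition of [8] is then enough, whatever the degree of the polynomial.

The stopping time argument is that of Hoffmann-Jørgensen [11], with a gap inserted as in Bücher's Ottaviani inequality for mixing sequences [12] (see also [13]). We do not know an earlier source for the way it is iterated in Lemma 3. The splitting of the covariance sum is due to Masry [14]. Apart from the basic covariance inequality, the only result quoted in the proof of the theorem is Rio's inequality for one bounded real sequence [15]. It underlies the Fuk–Nagaev inequality quoted in [8].

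Section 2 defines the estimator and Section 3 discusses the assumptions. The results are stated in Section 4, and Section 5 concludes. The appendix contains the proofs of the lemmas, followed by the counterexamples.

## 2. SINGLE INDEX MODEL

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be distributed as $(X,Y)\in\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. As in [8], stationarity is not required. The mixing coefficients are

$$\alpha(q)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ k\ge1,\ A\in\sigma(Z_i,\,i\le k),\ B\in\sigma(Z_i,\,i\ge k+q)\}.$$

Let $f_\theta^x$ and $F_\theta^x$ be the conditional density and distribution function of $Y$ given $\langle X,\theta\rangle=\langle x,\theta\rangle$. They depend on $x$ only through $\langle x,\theta\rangle$. The conditional hazard function is $h_\theta^x=f_\theta^x/(1-F_\theta^x)$.

Take a kernel $K$, a distribution function $H$ and bandwidths $h_K,h_H$. Put

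$$\beta_i=\langle x-X_i,\theta\rangle,\qquad U_i=\beta_i/h_K,\qquad W_{ij}=\beta_i(\beta_i-\beta_j)K(|U_i|)K(|U_j|).$$

The estimators of [8] are

$$\hat F_\theta^x(y)=\frac{\sum_{i,j\le n}W_{ij}H\big(\frac{y-Y_j}{h_H}\big)}{\sum_{i,j\le n}W_{ij}},\qquad
\hat f_\theta^x(y)=\frac{\sum_{i,j\le n}W_{ij}H'\big(\frac{y-Y_j}{h_H}\big)}{h_H\sum_{i,j\le n}W_{ij}},\qquad
\hat h_\theta^x=\frac{\hat f_\theta^x}{1-\hat F_\theta^x}.$$

Their values are arbitrary when a denominator vanishes. We write $\xi_n=O_{\rm a.co.}(u_n)$ if, for some constant $C$, the bound $|\xi_n|\le Cu_n$ holds outside events whose probabilities are summable in $n$.

## 3. ASSUMPTIONS

Fix compact sets $\Theta_{\mathcal H},S_{\mathcal H}\subset\mathcal H$ and $S_{\mathbb R}\subset\mathbb R$. All bounds are meant for large $n$, uniformly in $(\theta,x,y)\in\Theta_{\mathcal H}\times S_{\mathcal H}\times S_{\mathbb R}$. The positive constants $c,C$ may change from line to line. Throughout, $h_K,h_H\to0$ and $1-F_\theta^x(y)\ge c$.

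Let $N^{S_{\mathcal H}}$ and $N^{\Theta_{\mathcal H}}$ be the covering numbers of $S_{\mathcal H}$ and $\Theta_{\mathcal H}$ at a radius $r_n=O(\log n/n)$, and let $N=N^{S_{\mathcal H}}N^{\Theta_{\mathcal H}}$. We keep the numbering of [8].

**(U1)** For a differentiable function $\phi$ with $\phi(0)=0$ and $\phi'\le C$ near $0$,
$$0<c\phi(h_K)\le\mathbb P(|U_1|<1)\le C\phi(h_K).$$

**(U2)** For some $a_1,a_2>0$, all $x'$ with $\|x-x'\|\le c$ and all $y'\in\mathbb R$,
$$|f_\theta^x(y)-f_\theta^{x'}(y')|+|F_\theta^x(y)-F_\theta^{x'}(y')|\le C(\|x-x'\|^{a_1}+|y-y'|^{a_2}).$$

**(U3)** (a) $\alpha(q)\le Cq^{-a}$ for some $a>(5+\sqrt{17})/2$.

(b) $c\phi(h_K)^{1+a}\le\sup_{i\ne j}\mathbb P(|U_i|<1,|U_j|<1)\le C\phi(h_K)^{1/(1+a)}$.

**(U4)** The map $(x,x')\mapsto\langle x-x',\theta\rangle$ is Lipschitz, and its modulus is comparable to the semi-metric $|\langle x-x',\theta\rangle|$.

**(U5)** $K$ is nonnegative, Lipschitz on $\mathbb R$ and zero outside $(-1,1)$. The density $H'$ is bounded and Lipschitz, and $\int|t|^{a_2}H'(t)\,dt<\infty$.

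**(U6)** $\mathbb E[U_1^2K(|U_1|)]\ge c\phi(h_K)$, and
$$r\,\mathbb E[\beta_1 1_{\{|\beta_1|\le r\}}]=o\big(\mathbb E[\beta_1^2 1_{\{|\beta_1|\le r\}}]\big)\quad\text{as }r\to0.$$

**(U7)** For some $\lambda>0$ and $\eta>1$, we have $n^\lambda h_H\to\infty$,
$$\frac{\log^2n}{nh_H\phi(h_K)}\le\log N\le\frac{nh_H\phi(h_K)}{\log n}\qquad\text{and}\qquad\sum_n n^{(3\lambda+1)/2}N^{1-\eta}<\infty.$$

**(U8)** For some $\beta,\eta_0>0$, we have $h_H\phi(h_K)\ge cn^{\frac{4-a+3\beta}{a+1}+\eta_0}$ and $\phi(h_K)\le Cn^{\frac1{1-a}}$.

The added assumptions are the following.

**(U9)** For $i\ne j$ and every Borel set $E\subset\mathbb R^2$, with Lebesgue measure $|E|$,
$$\mathbb P\big(|U_i|<1,\ |U_j|<1,\ (Y_i,Y_j)\in E\big)\le C\phi(h_K)^{a/(a-1)}\min(1,|E|).$$

**(U10)** (a) For some $d>0$ and all $0<r<1$, the set $\Theta_{\mathcal H}$ can be covered by $Cr^{-d}$ balls of radius $r$.

(b) $\mathbb E[\Lambda(X)^s]<\infty$ for some $s\in(0,1]$, where $\Lambda(X)\le\|X\|$ is the Lipschitz constant of $\theta\mapsto\langle X,\theta\rangle$ on $\Theta_{\mathcal H}$.

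**Comments on assumptions.** We have made four repairs to the printed list.

1. In (U1), [8] has $\phi'<0$, which contradicts $\phi(0)=0$ and $\phi>0$. We use the standard upper bound on $\phi'$ from [5, 7].
2. In (U2), [8] restricts $y'$ to $S_{\mathbb R}$. Smoothing at a boundary point of $S_{\mathbb R}$ also involves values outside that set. For bounded densities, our version only asks for the inequality on a neighbourhood of $S_{\mathbb R}$.
3. The first part of (U6) is printed with an undefined function $\phi_{\theta,x}(th_K,h_K)$. With its usual meaning $\mathbb P(t\le|U_1|\le1)$, Fubini's theorem turns the printed integral into $\mathbb E[U_1^2K(|U_1|)]$, so the minus sign before it must be removed. We read the second part as a limit over all small radii, rather than along $h_K$ only.
4. We make explicit that the bandwidths tend to zero and that $F_\theta^x(y)<1$ holds uniformly.

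Condition (U4) holds automatically. So does (U3)(b), since mixing places its supremum between $\mathbb P(|U_1|<1)^2$ and $\mathbb P(|U_1|<1)$. A related remark is made in [7].

The added assumptions correspond to the following steps of [8].

- The proof of its Lemma 4 bounds the joint probability above by $C\phi(h_K)^{1+a}$, and its display (5) gains a factor $h_H^2$. Condition (U9) supplies what is needed from these two steps.
- Its estimate of the term $A_2$ requires $N$ to grow polynomially. Condition (U10)(a) asks this of the index set only.
- Its term $\mathrm E_2$ is treated like $\mathrm E_1$, which presupposes that $\Lambda(X)$ is bounded. Condition (U10)(b) is weaker.

## 4. MAIN RESULT: UNIFORM ALMOST COMPLETE CONVERGENCE

**Theorem 1.** *Under the conventions of Section 3, assume (U1), (U2), (U3)(a), (U5), (U6), the first inequality of (U8), (U9) and (U10). Then*

$$\sup_{\theta\in\Theta_{\mathcal H}}\sup_{x\in S_{\mathcal H}}\sup_{y\in S_{\mathbb R}}|\hat h_\theta^x(y)-h_\theta^x(y)|=O(h_K^{a_1}+h_H^{a_2})+O_{\rm a.co.}\left(\sqrt{\frac{\log n}{nh_H\phi(h_K)}}\right).\tag{1}$$

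*If (U7) also holds, the conclusion of [8, Theorem 1] follows:*

$$\sup_{\theta\in\Theta_{\mathcal H}}\sup_{x\in S_{\mathcal H}}\sup_{y\in S_{\mathbb R}}|\hat h_\theta^x(y)-h_\theta^x(y)|=O(h_K^{a_1}+h_H^{a_2})+O_{\rm a.co.}\left(\sqrt{\frac{\log (N^{S_{\mathcal H}}N^{\Theta_{\mathcal H}})}{nh_H\phi(h_K)}}\right).\tag{2}$$

*Proof:* We drop the arguments $\theta,x,y$ from $f$, $F$ and their estimators. Put

$$b_n=h_K^{a_1}+h_H^{a_2},\qquad\varepsilon_n=\sqrt{\log n/(nh_H\phi(h_K))}.$$

Both tend to zero, the second by (U8). Integrating (U2) over $y'\in[y,y+1]$ with $x'=x$ shows that $f\le C$.

For $\psi=1,\ H,\ H'$, let respectively $p=\phi(h_K),\ \phi(h_K),\ h_H\phi(h_K)$. For $l=0,1,2$ define

$$T_l(\psi)=\frac1{np}\sum_{i=1}^nU_i^lK(|U_i|)\,\psi\Big(\frac{y-Y_i}{h_H}\Big),\qquad S_l=T_l(1).$$

Let $(m,\psi)$ stand for either $(F,H)$ or $(f,H')$, and put $R_l=T_l(\psi)-mS_l$. Expanding $W_{ij}$ gives

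$$\hat m-m=\frac{S_2R_0-S_1R_1}{S_0S_2-S_1^2}.\tag{3}$$

The following two lemmas, proved in the appendix, control the right-hand side.

**Lemma 1.** *Under (U1), (U2), (U5) and (U6),*
$$|\mathbb ES_l|\le C,\qquad\mathbb ES_0\,\mathbb ES_2-(\mathbb ES_1)^2\ge c,\qquad|\mathbb ER_l|\le Cb_n.$$

**Lemma 2.** *Under the assumptions for (1), for each $l$ and $\psi$,*
$$\sup_{\theta,x,y}|T_l(\psi)-\mathbb ET_l(\psi)|=O_{\rm a.co.}(\varepsilon_n).$$

Outside events with summable probabilities, the lemmas give, for all $\theta,x,y$ at once,

$$|S_l|\le C,\qquad S_0S_2-S_1^2\ge c/2,\qquad|R_l|\le C(b_n+\varepsilon_n).$$

By (3), $|\hat F-F|+|\hat f-f|\le C(b_n+\varepsilon_n)$. In particular $1-\hat F\ge c/2$ for large $n$. Since $h_\theta^x(y)$ is bounded, (1) follows from

$$\hat h_\theta^x(y)-h_\theta^x(y)=\frac{\hat f-f+h_\theta^x(y)(\hat F-F)}{1-\hat F}.\tag{4}$$

The terms of the series in (U7) are eventually below $1$, so $\log n\le2(\eta-1)\log N$. This gives (2). ∎

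**Proposition 1.** *For each of the conditions (U9), (U10)(a) and (U10)(b), there is a model that satisfies the conventions of Section 3, (U1)–(U8) and the other two conditions, and in which (2) fails, even as a bound in probability.*

## 5. CONCLUSION

Under the repaired assumptions together with (U9) and (U10), the rate announced in [8] follows from the identity (3), a bias computation and one deviation bound. The entropy of the covariate set plays no part, whereas that of the index set does. One of the counterexamples has $\log N^{\Theta_{\mathcal H}}=O(\log^2n)$.

We do not claim that the added conditions are the weakest possible. In particular, that counterexample has an unbounded covariate and is not stationary, both of which [8] allows.

## 6. APPENDIX

We use two standard inequalities from [15]. Let $\xi_i$ be a centred function of $Z_i$ with $|\xi_i|\le1$. First, $|\mathrm{Cov}(\xi_i,\xi_j)|\le4\alpha(|i-j|)$ for $i\ne j$. Second, let $v>0$ satisfy $v\ge\sum_{i,j\le n}|\mathrm{Cov}(\xi_i,\xi_j)|$. For every integer $q\ge1$ and every $z\ge q$,

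$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{i\le k}\xi_i\Big|\ge4z\Big)\le4\Big(1+\frac{zq}{v}\Big)^{-z/(2q)}+\frac{8n\alpha(q)}z.\tag{5}$$

This is a slightly weakened form of [15, Theorem 6.1], where the mixing coefficients are twice ours.

**Lemma 3.** *Suppose that $\alpha(q)\le Cq^{-a}$ with $a>4$, and that $v_n\ge n^{5/(a+1)}\log n$. For a fixed $A>0$, let $\mathcal G_n$ be a family of at most $n^A$ measurable functions $g$ such that*
$$|g|\le1,\qquad\mathbb Eg(Z_1)=0,\qquad\sum_{i,j\le n}|\mathrm{Cov}(g(Z_i),g(Z_j))|\le v_n.$$
*Then $\max_{g\in\mathcal G_n}|\sum_{i\le n}g(Z_i)|=O_{\rm a.co.}(\sqrt{v_n\log n})$.*

*Proof:* Put $q=\lceil\sqrt{v_n/\log n}\,\rceil$ and $\delta_n=n\alpha(q)+4n^{-3}$. We have $n\alpha(q)\le Cn^{1-5a/(2a+2)}$, and $5a/(2a+2)>2$. Hence $\sum\delta_n<\infty$ and $n\delta_n\to0$.

For $G\subset\mathcal G_n$, let $M_G[j,k]$ be the maximum of $|\sum_{i\in I}g(Z_i)|$ over $g\in G$ and integer intervals $I\subset[j,k]$. It is zero if $j>k$. Write $M_G=M_G[1,n]$. We claim that

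$$\mathbb P(M_G>3t)\le\mathbb P(M_G>t)^2+\delta_n\qquad\text{for }t\ge q.\tag{6}$$

Let $\nu$ be the first $k$ with $M_G[1,k]>t$. In any interval sum, the indices before $\nu$ contribute at most $t$ in modulus, and those in $[\nu,\nu+q-1]$ contribute at most $q\le t$. Thus $M_G>3t$ forces $\nu\le n$ and $M_G[\nu+q,n]>t$. By the definition of $\alpha$,

$$\mathbb P(\nu=k,\ M_G[k+q,n]>t)\le\mathbb P(\nu=k)\,\mathbb P(M_G>t)+\alpha(q).$$

Summing over $k\le n$ proves (6).

Now let $t=32q\log n$ and $b=\lceil\sqrt n\,\rceil$, with $n$ so large that $4b^2\delta_n\le1$ and $\log n\ge2$. We show by induction on $k$ that

$$\mathbb P(M_G>3^kt)\le2\delta_n\qquad\text{whenever }|G|\le b^k.\tag{7}$$

For $k=0$, an interval sum is a difference of two partial sums. So (5) with $z=4q\log n$ bounds the probability by $4\cdot5^{-2\log n}+n\alpha(q)\le\delta_n$.

If $|G|\le b^{k+1}$, split $G$ into at most $b$ families of size at most $b^k$. The induction hypothesis gives $\mathbb P(M_G>3^kt)\le2b\delta_n$. Then (6) gives

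$$\mathbb P(M_G>3^{k+1}t)\le4b^2\delta_n^2+\delta_n\le2\delta_n.$$

Finally, take $G=\mathcal G_n$ and the fixed integer $k=\lceil2A\rceil$ in (7), and note that $t\le64\sqrt{v_n\log n}$. ∎

*Proof of Lemma 1:* The bound on $\mathbb ES_l$ follows from (U1), and (U6) gives $\mathbb ES_0\ge\mathbb ES_2\ge c$. By (U6) at radius $th_K$ and (U1), we have $\mathbb E[U_11_{\{|U_1|\le t\}}]=o(\phi(h_K))$ uniformly in $0<t<1$. Since

$$K(|U_1|)=-\int_0^1K'(t)1_{\{|U_1|\le t\}}\,dt,$$

we obtain $\mathbb ES_1=o(1)$. This proves the second bound.

By (U6), the compact set $\Theta_{\mathcal H}$ does not contain $0$, so $\|\theta\|\ge c$. On the event $\{|U_1|<1\}$, the point $x'=x-h_KU_1\theta/\|\theta\|^2$ satisfies $\langle x',\theta\rangle=\langle X_1,\theta\rangle$ and $\|x-x'\|\le Ch_K$. Given $\langle X_1,\theta\rangle$, the conditional means of $H((y-Y_1)/h_H)$ and $h_H^{-1}H'((y-Y_1)/h_H)$ are therefore

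$$\int H'(t)F_\theta^{x'}(y-th_H)\,dt\qquad\text{and}\qquad\int H'(t)f_\theta^{x'}(y-th_H)\,dt.$$

By (U2) and (U5), they differ from $F$ and $f$ by at most $Cb_n$. Multiplying these differences by $U_1^lK(|U_1|)/\phi(h_K)$ and taking expectations gives $|\mathbb ER_l|\le Cb_n$. ∎

*Proof of Lemma 2:* Write $np\,T_l(\psi)=\sum_{i\le n}g_\tau(Z_i)$, where the parameter $\tau=(\theta,\langle x,\theta\rangle,y)$ ranges over a set $\mathcal T\subset\Theta_{\mathcal H}\times[-C,C]^2$.

*Covariances.* We have $|g_\tau|\le C$, and Lemma 1 gives $\mathbb E|g_\tau(Z_1)|\le p\,\mathbb ET_0(\psi)\le Cp$. For $i\ne j$, (U9) gives

$$\mathbb E|g_\tau(Z_i)g_\tau(Z_j)|\le Cp^{a/(a-1)}.$$

For $\psi=1$ or $H$, this follows by taking $E=\mathbb R^2$. For $\psi=H'$, integrating in both responses produces the factor $h_H^2\le h_H^{a/(a-1)}$. Together with the covariance inequality, we obtain

$$\sum_{i,j\le n}|\mathrm{Cov}(g_\tau(Z_i),g_\tau(Z_j))|\le Cnp+Cn\sum_{k\ge1}\min(p^{a/(a-1)},k^{-a})\le Cnp,$$

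where the last sum is split at $k=p^{-1/(a-1)}$. Moreover, $np\ge n^{5/(a+1)}\log n$ for large $n$ by (U8).

*Discretisation.* By (U10)(a), $\mathcal T$ contains a net $\mathcal T_n$ of radius $n^{-1-3/s}$ with polynomially many points. Apply Lemma 3 to the functions $g_\tau$, $\tau\in\mathcal T_n$, centred and divided by a constant. Their centred sums are $O_{\rm a.co.}(\sqrt{np\log n})$, uniformly on the net.

Conditions (U8) and $\phi(h_K)\le Ch_K$ imply $h_K^{-1}+h_H^{-1}\le Cn$. The functions $t\mapsto t^lK(|t|)$ and $\psi$ are bounded and Lipschitz. If $\tau'$ is a net point nearest to $\tau$, it follows that

$$|g_\tau(Z_i)-g_{\tau'}(Z_i)|\le C\min\{1,\ n^{-3/s}(1+\Lambda(X_i))\}\le Cn^{-3}(1+\Lambda(X_i))^s.$$

The last bound does not depend on $\tau$, and its sum over $i\le n$ has mean $O(n^{-2})$ by (U10)(b). By Markov's inequality, outside an event of probability $O(n^{-2})$, the centred sums at $\tau$ and $\tau'$ differ by at most $1$ for every $\tau$. Dividing by $np$ and using $p\ge h_H\phi(h_K)$ finishes the proof. ∎

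This completes the proof of Theorem 1. The rest of the appendix serves only to justify the added assumptions.

*Proof of Proposition 1:* The three examples share the following setting.

Let $e$ be a unit vector of $\mathcal H=\ell^2$. Take $X=Ve+X^\perp$ with $X^\perp\perp e$, where $V,X^\perp,Y$ are independent, $V$ is standard normal and $Y$ is uniform on $[-1,1]$. Every index will satisfy $\langle e,\theta\rangle=1$ and $|\langle X^\perp,\theta\rangle|\le1$. Let $K=H'$ be a smooth symmetric density supported in $[-\frac12,\frac12]$, and put

$$S_{\mathcal H}=\{te:0\le t\le1\},\qquad S_{\mathbb R}=[-\tfrac12,\tfrac12],\qquad h_K=h_H=h=n^{-1/4},\qquad a=20.$$

The densities of $\langle X,\theta\rangle$ are uniformly Lipschitz, and are bounded above and away from zero near $[0,1]$. So (U1), (U2), (U5) and (U6) hold with $\phi(r)=r$ and $a_1=a_2=1$. Condition (U8) holds with $\beta=1$ and $\eta_0=1/10$. Independent observations with $X^\perp=0$ and $\Theta_{\mathcal H}=\{e\}$ also satisfy (U3), (U9) and (U10), so Theorem 1 is not vacuous.

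With $r_n=\log n/n$, each example has $c\log n\le\log N\le C\log^2n$. Thus (U7) holds for large $\eta$, and (2) would bound the error by $O_{\mathbb P}(n^{-1/4}\log n)$. We contradict this at $x=e$, $y=-\frac12$, where the true hazard is $2/3$.

**(i) Without (U9).** Take $X^\perp=0$ and $\Theta_{\mathcal H}=\{e\}$, so that (U10) holds. Let $n_k=2^{40^k}$ and $m_k=n_{k-1}=n_k^{1/40}$. Let $Q_k$ be the square with centre $(1,-\frac12)$ and half-side $n_k^{-1/4}$. Then $\pi_k=\mathbb P((V,Y)\in Q_k)\asymp m_k^{-20}$.

Split $(n_{k-1},n_k]$ into groups of $m_k$ consecutive indices, and treat the first two indices as singleton groups. Different groups are independent. In a group of size $m_k$, toss one coin with probability $\pi_k$ of heads. Then draw the pairs $(V_i,Y_i)$ independently from the law of $(V,Y)$, conditioned on $Q_k$ after heads and on its complement after tails.

Every pair has the required law. At most one group meets both sides of a gap of length $q$, and such a group has $m_k>q$. Its law is within $\pi_k$ of a product law in total variation. Hence $\alpha(q)\le Cq^{-20}$.

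Let $n=n_k$. The first $m_k$ observations contribute $O(m_k)$ to each sum, which is negligible. For the other groups, condition on the coin.

- For $\psi=1$ or $H$, a group sum has variance $O(m_kh+m_k^2h^2)=O(m_kh)$. Since $\mathbb ES_1=O(h)$, we get $S_1=O_{\mathbb P}(h)$. By Lemma 1 and (3), $\hat F-F=O_{\mathbb P}(h)$.
- For $\psi=H'$, a group sum vanishes after tails, so its variance is $O(m_k^2h^2)$. For $l=0$ this order is exact, because the conditional mean after heads is of order $m_k$.

Thus $T_0(H')$ has standard deviation of order $\sqrt{m_k}\,h$. It is asymptotically normal by Lindeberg's theorem, since the group sums are bounded by $Cm_k=o(\sqrt{nm_kh^2})$. Identity (3) gives

$$\hat f-f=\frac{S_2}{S_0S_2-S_1^2}\big(T_0(H')-\mathbb ET_0(H')\big)+O_{\mathbb P}(h),$$

and the fraction converges in probability to a positive constant. By (4), the hazard error has exact order $n^{-1/4+1/80}$ in probability along $n_k$. This contradicts (2).

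**A construction for the other two examples.** Now let $n_k=2^{10k}$. For $k,j\ge1$, take independent sequences $\zeta^{kj}=(\zeta_i^{kj})_{i\ge1}$ whose laws depend only on $k$ and whose individual terms are fair signs. Suppose that

$$\pi_k=\mathbb P(\zeta_1^{kj}=\dots=\zeta_{n_k}^{kj}=1)>0,$$

and put $J_k=\lceil k/\pi_k\rceil$. Independently of the signs, take i.i.d. triples $(V_i,Y_i,L_i)$ with independent components and $\mathbb P(L_i=k)=2^{-k}$. For orthonormal vectors $e_{kj}\perp e$ and numbers $\omega_k\ge1$, define

$$X_i=V_ie+\mathrm{sgn}(Y_i)\,\omega_k\sum_{j\le J_k}\zeta_i^{kj}e_{kj}\quad\text{on }\{L_i=k\},\qquad\theta_{kj}=e+\frac{2^{-k}}{\omega_k}e_{kj}.$$

Let $\Theta_{\mathcal H}$ be the compact set $\{e\}\cup\{\theta_{kj}:k\ge1,\ j\le J_k\}$.

For fixed $i$, the signs $\mathrm{sgn}(Y_i)\zeta_i^{kj}$ are i.i.d. and independent of $(V_i,Y_i,L_i)$. So the $Z_i$ have a common law of the form described above. Conditioning on everything except the $V_i$ bounds the probability in (U9) by $Ch^2\min(1,|E|)$, so (U9) holds.

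With probability at least $1-\exp(-k)$, some $j\le J_k$ has $\zeta_i^{kj}=1$ for all $i\le n_k$. For this $j$,

$$\langle X_i,\theta_{kj}\rangle=V_i':=V_i+2^{-k}\mathrm{sgn}(Y_i)1_{\{L_i=k\}},\qquad i\le n_k.$$

For $n=n_k$, the estimator at $(\theta_{kj},e,-\frac12)$ then equals the one computed from the i.i.d. sample $(V_i',Y_i)$ at $(1,-\frac12)$. That sample has density $\frac12G_{\mathrm{sgn}(y)}(v)$ for $|y|\le1$, where

$$G_\pm(v)=(1-2^{-k})\gamma(v)+2^{-k}\gamma(v\mp2^{-k})$$

and $\gamma$ is the standard normal density. Its conditional hazard at $(1,-\frac12)$ is $2/(1+2G_+(1)/G_-(1))$. Since $\gamma'(1)\ne0$, this differs from $2/3$ by at least $c4^{-k}=cn_k^{-1/5}$.

Lemma 1 applies to this sample at $(1,-\frac12)$, with constants independent of $k$. By Chebyshev's inequality, (3) and (4), the estimator is within $O_{\mathbb P}(n_k^{-1/4})$ of that hazard. This contradicts (2). It remains to choose the signs and the $\omega_k$ so that the other assumptions hold.

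**(ii) Without (U10)(b).** Take all signs independent and $\omega_k=J_k$. The observations are then i.i.d. If $\|\theta_{kj}-e\|\ge r$, then $J_k\le2^{-k}/r$, so there are at most $1/r$ such points. Hence (U10)(a) holds.

**(iii) Without (U10)(a).** Take $\omega_k=1$. A difference of two indices is orthogonal to $e$ and has at most two nonzero coordinates. Hence $\Lambda(X)\le\sqrt2$, and (U10)(b) holds.

To define the law of $\zeta=\zeta^{kj}$, put $n=n_k$, $\delta=n^{-23}$ and $w(\ell)=\delta^{1+\log_2\ell}$. Since $\ell+\ell'\ge2\sqrt{\ell\ell'}$,

$$w(\ell+\ell')\le\delta\sqrt{w(\ell)w(\ell')}.\tag{8}$$

Choose a random integer interval $I\subset[1,n]$. Each nonempty interval of length $\ell$ has probability $w(\ell)$, and $I$ is empty otherwise. Thus $\mathbb P(I\ne\emptyset)\le n^2\delta$. On $I$, let all $\zeta_i$ equal one fair sign $\sigma$. Elsewhere use independent fair signs.

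Then $\pi_k\ge w(n)/2$, so $\log J_k=O(k^2)$. The entropy of $\Theta_{\mathcal H}$ at radius $r$ is therefore $O(\log^2(1/r))$, as required.

To check (U3)(a), we use the maximal correlation $\rho$, which dominates $\alpha$. The Csáki–Fischer theorem [16, Theorem 5.1] states that, if the σ-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then

$$\rho\Big(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Big)=\sup_i\rho(\mathcal A_i,\mathcal B_i).$$

It therefore suffices to bound by $q^{-20}$ the maximal correlation of each $\zeta$ across a gap of length $q$. This correlation vanishes unless both sides meet $[1,n]$, which requires $q<n$. So it is enough to prove the bound $n^{-20}$ across a cut after any index $t<n$.

Let $P^-$ be $(I\cap[1,t],\sigma)$ if this intersection is nonempty, and a symbol $*$ otherwise. Define $P^+$ in the same way from $I\cap(t,n]$. By the same theorem the independent signs can be ignored, and we need only bound $\rho(P^-,P^+)$.

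Take functions $u=u(P^-)$ and $v=v(P^+)$, shifted by constants so that both vanish at $*$. By the Cauchy–Schwarz inequality, $|\mathbb Eu|\le n\sqrt\delta\,\|u\|_2$, and hence $\mathrm{Var}\,u\ge\frac12\|u\|_2^2$. The same bounds hold for $v$.

The product $uv$ vanishes unless $I=[t-\ell+1,t+\ell']$ with $\ell,\ell'\ge1$. Denote the corresponding values by $u_{\ell,\sigma}$ and $v_{\ell',\sigma}$. Then

$$\mathbb E[uv]=\sum_{\sigma,\ell,\ell'}\tfrac12w(\ell+\ell')\,u_{\ell,\sigma}v_{\ell',\sigma}.$$

We have $\frac12w(\ell)u_{\ell,\sigma}^2\le\|u\|_2^2$, and likewise for $v$. By (8), each of the at most $n^2$ terms has modulus at most $\delta\|u\|_2\|v\|_2$. Therefore $|\mathrm{Cov}(u,v)|\le2n^2\delta\|u\|_2\|v\|_2$, and $\rho(P^-,P^+)\le4n^2\delta\le n^{-20}$. ∎
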